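\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}

\title{Sharing One Scoring System Across Decision Thresholds:\\ The Exact Cost in Net Benefit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk scoring system serves decision makers with different thresholds by giving them one coefficient vector and different cutoffs. We ask how much net benefit this sharing can cost, and how many scorecards are needed to recover it. We show that, in the worst case, a linear score with all its cutoffs is worth no more than a single binary test. This happens even when the predictors are binary and the Bayes rule at every threshold is an unweighted checklist. We derive the exact worst-case utility of a shared score for every prevalence and every weighting of the thresholds. With $k$ scorecards, the loss in area under the net benefit curve is at most $1/(6k^2)$, and the constant $1/6$ is optimal. For $P$ binary predictors, losses of order $k^{-2-o(1)}$ persist up to $k=2^{(1/4-o(1))P^2}$, and the number of scorecards needed to avoid all loss is $2^{\Theta(P^2)}$. With coefficients in $\{-10,\dots,10\}$, a single population can require $21^{P-12}$ of the $21^P$ available scorecards.
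\end{abstract}

\section{Introduction}

A scorecard assigns points to a few predictors and recommends action when the total reaches a cutoff. Its users rarely agree on the risk at which action becomes worthwhile. \citet{chi2026} address this with RSS-DNB, a model that learns one integer coefficient vector together with one intercept per decision threshold, and maximizes a weighted sum of net benefits.

This design contains two restrictions: the coefficients are small integers, and they are the same at every threshold. The learning capacity results of \citet{chi2026} concern the first, since their real-valued benchmark also shares its coefficients. We study the second. \emph{How much net benefit is lost because all thresholds use the same coefficient vector, and how many vectors are needed to recover it?}

One guarantee is immediate. We can take the best single linear classifier, use it wherever it beats treating everyone or no one, and ignore every other cutoff. This seems wasteful, because a score traces a whole ROC curve and the guarantee uses one point of it. We prove that it cannot be improved. We first review the work closest to this question, and Table~\ref{tab:summary} then lists the answers.

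\paragraph{Risk Scoring Systems}
SLIM \citep{ustun2016} optimizes an integer score for one operating point. RISKSLIM \citep{ustun2019} and RSS-DNB use one score for all operating points. The closest earlier study of this choice is by \citet{bach2006}, who showed that retraining a linear classifier for each cost ratio can give a better ROC curve than moving its intercept. More recently, \citet{gorgels2026} trained models for narrow bands of thresholds and reported modest gains for logistic regression. Neither work bounds the possible gain.

\paragraph{Decision Curve Analysis}
Net benefit was introduced by \citet{vickers2006}, and the area under its curve (AUNBC) by \citet{talluri2016}. The best decision curve available from a family of classifiers is determined by their ROC convex hull \citep{provost2001}. Weighted integrals of such curves correspond to proper scoring rules and Bregman divergences \citep{schervish1989,reid2011}. We use both facts.

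\paragraph{Quantization and Parametric Optimization}
Replacing a risk by a few binary tests is a form of quantization. For related divergences, one bit can lose a logarithmic factor \citep{bhatt2021,pensia2024}, and $k$ levels lose $O(k^{-2})$ \citep{kartowsky2019}. Asymptotic constants come from high-resolution theory \citep{panter1951,adler2022}. These results suggest the orders of our upper bounds. They give no lower bound for scorecards, because one scorecard contains many tests. Our counting results belong with lower bounds for parametric integer programs \citep{carstensen1983} and regularization paths \citep{gartner2012}. For linear classifiers on $P$ binary predictors, we know of no earlier example with more ROC hull vertices than the roughly $2^P$ that a single score can supply.

\begin{table}[htbp]
\centering
\caption{The worst-case cost of sharing. $V_k$ is the gain over the default strategies with $k$ scorecards, and $V_\infty$ is the gain with a separate scorecard for every threshold. The last four rows refer to the continuous AUNBC.}
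\label{tab:summary}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}X l l@{}}
\toprule
Setting & Result & Sharpness\\
\midrule
One scorecard, any weights & $V_\infty\le\Psi(V_1)$ & exact curve\\
One scorecard, finite grid & $V_\infty\le\rho V_1$ & exact constant\\
One scorecard, small gains & $V_\infty\le(\frac12+o(1))V_1\ln(1/V_1)$ & exact constant\\
$k$ scorecards & $V_\infty-V_k\le 1/(6k^2)$ & exact as $k\to\infty$\\
No loss, binary predictors, $|\lambda_i|\le\Lambda$ & $k=(2\Lambda+1)^{P-O(\log 2\Lambda)}$ & at most $(2\Lambda+1)^P$\\
No loss, binary predictors, real $\bl$ & $k=2^{\Theta(P^2)}$ & exponent within a factor $4+o(1)$\\
\bottomrule
\end{tabularx}
\end{table}

The paper makes four contributions. First, we prove that $k$ scorecards have the same worst-case utility as $k$ binary tests (Theorem~\ref{thm:reduction}). Second, we determine the exact guarantee for one scorecard (Theorem~\ref{thm:one} and Corollaries~\ref{cor:grid} and~\ref{cor:log}). Third, we bound the loss with $k$ scorecards for every $k$, with the optimal constant (Theorem~\ref{thm:k}). Fourth, we show that a single decision curve can pass through nearly all bounded integer scorecards, and through $2^{\Omega(P^2)}$ unrestricted ones (Theorems~\ref{thm:integer} and~\ref{thm:real}).

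\section{Method}

A \emph{population} is a distribution of $(\bx,y)\in\R^P\times\{0,1\}$ with prevalence $\pi=\E y\in(0,1)$. The empirical distribution of a dataset is a special case. A \emph{scorecard} is a vector $\bl$ in a nonempty class $\cL\subseteq\R^P$. With a cutoff $T\in[-\infty,\infty]$, it gives the rule $f=I(\bx^\top\bl\ge T)$. The \emph{operating point} of this rule is $z(\bl,T)=(m,v)=(\E f,\E[yf])$, which lies in
\[
\cP=\{(m,v):0\le v\le\pi,\ 0\le m-v\le1-\pi\}.
\]
Its net benefit at threshold $p$ is $(v-pm)/(1-p)$. Treating no one and treating everyone have operating points $(0,0)$ and $(1,\pi)$. Hence the gain from making $f$ available in addition to these defaults is $\delta_p(m,v)/(1-p)$, where
\[
\delta_p(m,v)=\bigl(v-pm-(\pi-p)_+\bigr)_+\in[0,1-p].
\]

Let $\omega$ be a probability measure on thresholds in $[0,1)$, and put $W(dp)=\omega(dp)/(1-p)$. Weights $\omega_i$ on a grid $p_i$ give the criterion of \citet{chi2026}. The uniform measure gives the \emph{continuous AUNBC}. If each threshold may choose one of $k$ scorecards and any cutoff, the best gain is
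\begin{equation}\label{eq:Vk}
V_k=\sup_{\bl_1,\dots,\bl_k\in\cL}\int\max_{l\le k}\sup_T\delta_p\bigl(z(\bl_l,T)\bigr)\,W(dp).
\end{equation}
If each threshold has its own scorecard, the best gain is
\[
V_\infty=\int\sup_{\bl\in\cL}\sup_T\delta_p\bigl(z(\bl,T)\bigr)\,W(dp).
\]
Thus $V_1$ is the optimal RSS-DNB utility, without sparsity penalty, measured from the default strategies. The cost of sharing is $V_\infty-V_1$.

\subsection{Illustrative Application to the Ten-Threshold Grid}\label{sec:example}

Consider the default grid of \citet{chi2026}, with $p_i=i/10$ and $\omega_i=1/10$ for $i=0,\dots,9$. Corollary~\ref{cor:grid} below gives the smallest $\rho$ such that $V_\infty\le\rho V_1$ in every population of a given prevalence. It is a sum with one term per threshold, evaluated in Table~\ref{tab:grid}.

\begin{table}[htbp]
\centering
\caption{The terms of $\rho$ in \eqref{eq:rho} for the ten-threshold grid, and the risks $q$ that attain $r(p_i)$.}
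\label{tab:grid}
\small
\begin{tabular}{llcccccccccc}
\toprule
Prevalence & $p_i$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9 & $\rho$\\
\midrule
$\pi<0.1$ & $q$ & 0.2 & 0.3 & 0.5 & 0.7 & 0.8 & 0.9 & 1 & 1 & 1 & \\
 & term & 1 & .360 & .225 & .166 & .138 & .122 & .111 & .111 & .111 & 2.344\\
\midrule
$0.2<\pi<0.3$ & $q$ & 0 & 0.1 & 0.4 & 0.5 & 0.7 & 0.8 & 0.9 & 1 & 1 & \\
 & term & .308 & 1 & 1 & .368 & .232 & .178 & .151 & .143 & .143 & 3.523\\
\bottomrule
\end{tabular}
\end{table}

For an outcome with prevalence below 10\%, the best shared scorecard retains at least $1/\rho\approx43\%$ of the gain of threshold-specific scorecards. At the 24\% prevalence of the \emph{adult} dataset, it retains at least about 28\%. Neither fraction can be increased, even if the shared score has real coefficients and the threshold-specific ones are restricted to $\{0,1\}$.

\subsection{Scorecards and Binary Tests}

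We compare \eqref{eq:Vk} with a problem in the plane, in which each scorecard is replaced by one operating point.

\begin{definition}
An \emph{ROC set} is a closed convex set $\cK\subseteq\cP$ that contains $(0,0)$ and $(1,\pi)$. For such a set, define
\[
Q_k(\cK)=\max_{z_1,\dots,z_k\in\cK}\int\max_{l\le k}\delta_p(z_l)\,W(dp),\qquad
Q_\infty(\cK)=\int\max_{z\in\cK}\delta_p(z)\,W(dp).
\]
\end{definition}

\begin{theorem}[Reduction to binary tests]\label{thm:reduction}
Fix $\omega$ and $\pi$.
\begin{itemize}
\item[(a)] For any population and any $\cL$, let $\cK$ be the closed convex hull of all operating points $z(\bl,T)$. Then $V_\infty=Q_\infty(\cK)$, and $V_k\ge Q_k(\cK)$ for every $k$.
\item[(b)] For every ROC set $\cK$ and $\epsilon>0$, there are $P$ and a population on $\{0,1\}^P$ with prevalence $\pi$ such that, whenever $\{0,1\}^P\subseteq\cL\subseteq\R^P$,
\[
V_\infty\ge Q_\infty(\cK)-\epsilon,\qquad V_k\le Q_k(\cK)+\epsilon\quad\text{for every }k.
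\]
At every threshold, some rule with $\bl\in\{0,1\}^P$ is Bayes optimal in this population.
\item[(c)] The same inequalities can be achieved with two real predictors and $\cL=\R^2$, again with a linear Bayes rule at every threshold.
\end{itemize}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The construction multiplies the predictors by a random scale that is unrelated to the outcome. The sign of a score is unaffected, but its magnitude becomes almost useless. For binary predictors, we record the scaled values as counts and show that no weighting of the individual items reveals more than a linear function of those counts.

\begin{remark}
The optimal rules in parts (b) and (c) are nested as the threshold varies. The loss therefore does not come from requiring consistent recommendations across thresholds. It comes from requiring parallel decision boundaries.
\end{remark}

\subsection{One Scorecard and Utility}

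Let $\Gamma(z)=\int\delta_p(z)\,W(dp)$ be the gain of a single test. This function is continuous and convex on $\cP$ and vanishes at the two defaults. Each sublevel set is therefore an ROC set, and we define
\[
\cK_g=\{z\in\cP:\Gamma(z)\le g\},\qquad\Psi(g)=Q_\infty(\cK_g),\qquad g\ge0.
\]

\begin{theorem}\label{thm:one}
Every population with prevalence $\pi$ satisfies $V_\infty\le\Psi(V_1)$, for every $\cL$. Conversely, for every $g\ge0$ and $\epsilon>0$, there are populations of both types in Theorem~\ref{thm:reduction}(b,c) with $V_1\le g+\epsilon$ and $V_\infty\ge\Psi(g)-\epsilon$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Thus the worst ROC curve is a level curve of $\Gamma$, on which all cutoffs are equally useful. To evaluate $\Psi$, put
\[
\Phi(q)=\begin{cases}\int_{(\pi,q)}(q-p)\,W(dp),&q\ge\pi,\\ \int_{(q,\pi)}(p-q)\,W(dp),&q\le\pi,\end{cases}
\qquad
r(p)=\begin{cases}\sup_{p<q\le1}(q-p)/\Phi(q),&p>\pi,\\ \sup_{0\le q<p}(p-q)/\Phi(q),&0<p<\pi,\end{cases}
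\]
and $r(0)=0$.

\begin{corollary}\label{cor:grid}
Suppose that $\omega$ gives positive weights $\omega_i$ to finitely many thresholds $p_i$, none equal to $\pi$. The smallest constant $\rho\ge0$ for which $V_\infty\le\rho V_1$ always holds is
\begin{equation}\label{eq:rho}
\rho=\sum_i\frac{\omega_i}{1-p_i}\,r(p_i).
\end{equation}
Each supremum $r(p_i)$ is attained at a grid point, at $0$, or at $1$.
\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

\begin{corollary}\label{cor:log}
For the continuous AUNBC and any fixed prevalence, $\Psi(g)=(\frac12+o(1))\,g\ln(1/g)$ as $g\to0$.
\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

Over a continuum of thresholds, a shared score therefore retains no fixed fraction of the available gain. The leading constant in the deterioration does not depend on the prevalence.

\subsection{Several Scorecards and Utility}

From here on, $\omega$ is uniform. The next result measures the benefit of offering a short list of scorecards, each for its own range of thresholds.

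\begin{theorem}\label{thm:k}
For every population, every $\cL$ and every $k\ge1$,
\[
V_\infty-V_k\le\frac1{6k^2}.
\]
The supremum of $k^2(V_\infty-V_k)$ over populations tends to $1/6$ as $k\to\infty$. This remains true when the supremum is restricted to prevalence $2/3$ and to either type of population in Theorem~\ref{thm:reduction}(b,c).
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The worst-case number of scorecards needed for accuracy $\epsilon$ is thus $(1+o(1))/\sqrt{6\epsilon}$. The upper bound does not depend on the number of predictors or on the coefficient range. Its proof combines random dithering \citep{roberts1962} with an offset square-root transformation in the spirit of \citet{anscombe1948}. The offset is what makes the asymptotic constant valid for every $k$.

\subsection{Exact Optimality with Binary Predictors}

Theorem~\ref{thm:reduction}(b) uses many predictors. If instead the number $P$ of binary predictors is fixed, there are finitely many rules, and the loss eventually vanishes. Let $k^*(\cL)$ be the least $k$ such that $V_k=V_\infty$ in every population on $\{0,1\}^P$.

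The unrestricted Bayes rule changes at most $2^P$ times as the threshold increases, once for each covariate pattern. Optimal linear rules need not be nested, and they can change far more often.

\begin{theorem}[Bounded integer coefficients]\label{thm:integer}
Let $\Lambda\ge1$ be an integer, let $\cL=\{-\Lambda,\dots,\Lambda\}^P$, and suppose that $d=P-2\lceil\log_2\Lambda\rceil-4\ge1$. There is a population on $\{0,1\}^P$ in which each of $(2\Lambda+1)^d$ scorecards is the only optimal scorecard on some interval of thresholds. In particular,
\[
(2\Lambda+1)^{P-2\lceil\log_2\Lambda\rceil-4}\le k^*(\cL)\le(2\Lambda+1)^P.
\]
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

For fixed $\Lambda$, this determines $k^*$ up to a constant factor. The range $\Lambda=10$ used by \citet{chi2026} gives $k^*\ge21^{P-12}$. The next result allows real coefficients and also quantifies the loss.

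\begin{theorem}[Real coefficients]\label{thm:real}
There is an absolute constant $C$ with the following property. If $k\ge2$, $\cL=\R^P$ and $P\ge2\sqrt{\log_2k}+C(\log_2k)^{1/4}$, then some population on $\{0,1\}^P$ has
\[
V_\infty-V_k\ge k^{-2}\,2^{-C\sqrt{\log_2k}}.
\]
Consequently, for $P\ge2$,
\[
\tfrac14P^2-O(P^{3/2})\le\log_2k^*(\R^P)\le P^2.
\]
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The exponent in Theorem~\ref{thm:k} is therefore already correct with about $2\sqrt{\log_2k}$ binary predictors, whereas the loss is zero with $\sqrt{\log_2k}$ of them.

Both proofs reserve some predictors as a ruler, whose coefficients are forced by heavily weighted records. Such forcing is familiar from weight lower bounds for threshold gates \citep{muroga1971,hastad1994}. The ruler lets us measure each remaining coefficient and each sum of two of them. Polarization then makes any quadratic function of these coefficients linear in the classifications. This allows us to place all the operating points on a parabola, a standard way to create many breakpoints in parametric optimization.

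\section{Conclusion}

We determined the worst-case cost of using the same coefficients at different decision thresholds. A scorecard can be worth as little as one binary test. This gives an exact guarantee for one scorecard and the sharp bound $1/(6k^2)$ for $k$ scorecards. A short list always captures nearly all of the AUNBC available from the class, but exact optimality can require a constant fraction of all bounded integer scorecards.

The results have three limitations. First, they concern the best achievable utility in a given population. They do not account for estimation error, and they do not predict the loss on typical data.

Second, the populations in Theorem~\ref{thm:reduction} use either widely varying scales or many binary predictors, and those in Theorems~\ref{thm:integer} and~\ref{thm:real} involve very small differences in net benefit. Better guarantees may hold under assumptions such as log-concavity of the predictors.

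Finally, we have not determined the leading constant in $\log_2k^*(\R^P)$, which lies between $1/4$ and $1$.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Proofs of Main Results}

For an ROC set $\cK$, let $\psi(m)=\max\{v:(m,v)\in\cK\}$ be its upper boundary. This function is concave, and $\pi m\le\psi(m)\le\min\{m,\pi\}$. It is therefore continuous, with $\psi(0)=0$, $\psi(1)=\pi$ and slopes in $[0,1]$.

\subsection*{Proof of Theorem~\ref{thm:reduction}}

Fix an ROC set and an integer $n\ge2$. Let $U$ be uniform on $\{1,\dots,n\}$, and let
\[
\Pr(y=1\mid U=u)=n\bigl(\psi(u/n)-\psi((u-1)/n)\bigr).
\]
This risk is nonincreasing in $u$ and has mean $\pi$. The rule $I(U\le t)$ has operating point $z_t=(t/n,\psi(t/n))\in\cK$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(U,y)$, and put $R=(2n)^J$.

\begin{lemma}\label{lem:scale}
For every affine function $\ell$, there is $t\in\{0,\dots,n\}$ such that, for all $p$ and $T$,
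\[
\E\bigl[(y-p)\,I(R\,\ell(U)\ge T)\bigr]\le(\pi-p)_++\delta_p(z_t)+2/n.
\]
\end{lemma}
\begin{proof}
If $\ell$ is constant, the rule is independent of $y$ and the bound is clear. Otherwise, let $u^*\in\{1,\dots,n\}$ be nearest to the root of $\ell$. Every other $u$ is at distance at least $1/2$ from the root. Hence the minimum $a$ and the maximum $b$ of $|\ell(u)|$ over $u\ne u^*$ satisfy $0<a\le b<2na$. It follows that at most one value of $J$ satisfies $Ra\le|T|\le Rb$.

Exclude this value of $J$ and the event $U=u^*$, which together have probability at most $2/n$. If $Ra>|T|$, the rule equals $I(\ell(U)>0)$. If $Rb<|T|$, it is constant. So, outside the excluded event, it agrees with a rule that uses $J$ to choose among $0$, $1$ and $I(\ell(U)>0)$.

The last of these is $I(U\le t)$ or $I(U>t)$, where $t$ depends only on $\ell$. The rules $0$, $1$ and $I(U>t)$ each have $\E[(y-p)f]\le(\pi-p)_+$, since the risk is nonincreasing in $U$. The rule $I(U\le t)$ has $\E[(y-p)f]\le(\pi-p)_++\delta_p(z_t)$. Averaging over $J$ and using $|y-p|\le1$ proves the lemma.
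\end{proof}

The next estimate is due to Zaitsev, up to the constant; see \citet{arak1988}. We include a proof.

\begin{lemma}\label{lem:median}
Let $S_N$ be the sum of $N\ge1$ independent draws from a distribution with median $0$. Then $|\Pr(S_{N+1}\ge T)-\Pr(S_N\ge T)|\le N^{-1/2}$ for every $T$.
\end{lemma}
\begin{proof}
Write the distribution as an equal mixture of $F_+$ on $[0,\infty)$ and $F_-$ on $(-\infty,0]$. Let $q(a)$ be the probability that $a$ draws from $F_+$ and $N-a$ draws from $F_-$ have sum at least $T$. Set $q(-1)=0$ and $q(N+1)=1$. Then $q$ is nondecreasing, and $\Pr(S_N\ge T)=\E q(A)$ with $A\sim\mathrm{Bin}(N,1/2)$.

Suppose that $a$ of $N+1$ draws come from $F_+$. Deleting one draw of either type shows that the conditional probability of $S_{N+1}\ge T$ lies between $q(a-1)$ and $q(a)$. Hence $\Pr(S_{N+1}\ge T)$ lies between $\E q(A-1)$ and $\E q(A+1)$. Both differ from $\E q(A)$ by at most $\max_a\Pr(A=a)\le N^{-1/2}$.
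\end{proof}

\begin{proof}[Proof of the theorem]
(a) Each $\delta_p$ is continuous and convex, so its supremum is unchanged by taking the closed convex hull. This gives $V_\infty=Q_\infty(\cK)$. The function $(z_1,\dots,z_k)\mapsto\int\max_l\delta_p(z_l)\,W(dp)$ is also convex, and it is continuous by dominated convergence. Its maximum on $\cK^k$ thus equals its supremum over $k$-tuples of actual operating points, which is at most $V_k$.

For (b) and (c), put
\[
\epsilon_n=\int\min\{4/n,1-p\}\,W(dp).
\]
Dominated convergence gives $\epsilon_n\to0$. We construct predictors that determine $U$, that are conditionally independent of $y$ given $U$, and that have two properties:
\begin{itemize}
\item[(A)] Every rule $I(U\le t)$ is linear, with coefficients of the required type.
\item[(B)] For every $\bl\in\R^P$, there is $t$ such that $\delta_p(z(\bl,T))\le\delta_p(z_t)+4/n$ for all $p$ and $T$.
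\end{itemize}
These properties suffice. At each threshold, one of the rules in (A) is Bayes optimal. Since $\psi(m)-pm$ is $1$-Lipschitz in $m$, we have $\max_t\delta_p(z_t)\ge\max_{\cK}\delta_p-1/n$. As all values of $\delta_p$ lie in $[0,1-p]$, this gives $V_\infty\ge Q_\infty(\cK)-\epsilon_n$. In the same way, (B) gives $V_k\le Q_k(\cK)+\epsilon_n$ for every $k$.

(c) Take $\bx=(R,RU)$. Then $U\le t$ is equivalent to $tx_1-x_2\ge0$. Every score has the form $R\,\ell(U)$ with $\ell$ affine, so Lemma~\ref{lem:scale} gives (B).

(b) Put $\Delta=n(2n)^n$. Choose integers $B\ge2\Delta$ and $G$ so large that
\[
n\Delta\,(B/2)^{-1/2}\le1/n,\qquad n(2B)^2/G\le1/n.
\]
Use $n-1$ blocks of $G$ binary predictors. Given $(U,J,y)$, place exactly
\[
N_t=B+R(t-U)\in[B/2,2B]
\]
ones at uniformly random positions in block $t$, independently across blocks. Block $t$ contains at least $B$ ones if and only if $U\le t$. This proves (A).

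Fix $\bl$. Let $F_t$ be the distribution of its coefficient at a uniformly random position of block $t$, and let $\mu_t$ be a median of $F_t$. Condition on $(U,J,y)$. Sampling the positions with replacement changes the law of the score by at most $1/n$ in total variation. Block $t$ then contributes $N_t\mu_t$ plus the sum of $N_t$ independent draws from $F_t$, each centered at $\mu_t$.

By Lemma~\ref{lem:median}, replacing the $N_t$ centered draws by $B$ centered draws changes each tail probability by at most $\Delta(B/2)^{-1/2}$. Adding independent variables does not increase this error, so we can make the replacement block by block. Consequently, every conditional tail probability of $\bx^\top\bl$ is within $2/n$ of the corresponding probability for
\[
R\,\ell(U)+\xi,\qquad\ell(u)=\sum_t\mu_t(t-u).
\]
Here $\xi$ is the sum of $B$ uncentered draws from each $F_t$, and it is independent of $(U,J,y)$. Now apply Lemma~\ref{lem:scale} conditionally on $\xi$, with cutoff $T-\xi$. The index $t$ in that lemma does not depend on the cutoff, so (B) follows.
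\end{proof}

\subsection*{Proof of Theorem~\ref{thm:one}}
\begin{proof}
Let $\cK$ be as in Theorem~\ref{thm:reduction}(a). Then $\max_{\cK}\Gamma=Q_1(\cK)\le V_1$, so $\cK\subseteq\cK_{V_1}$ and $V_\infty=Q_\infty(\cK)\le\Psi(V_1)$. For the converse, apply parts (b) and (c) to $\cK_g$, which satisfies $Q_1(\cK_g)\le g$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:grid}}
\begin{proof}
If $v\le\pi m$, then $\delta_p(m,v)=0$ for all $p$. Otherwise $0<m<1$, and the treated and untreated groups have risks $q=v/m>\pi$ and $q'=(\pi-v)/(1-m)<\pi$. Direct substitution gives
\begin{equation}\label{eq:cells}
\delta_p(m,v)=\begin{cases}m(q-p)_+,&p\ge\pi,\\(1-m)(p-q')_+,&p\le\pi,\end{cases}
\qquad
\Gamma(m,v)=m\Phi(q)+(1-m)\Phi(q').
\end{equation}
The second identity uses only that $\omega$ has no atom at $\pi$. Hence
\begin{equation}\label{eq:r}
\delta_p(z)\le r(p)\,\Gamma(z),
\end{equation}
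and $\Psi(g)\le\rho g$.

Between consecutive grid points, the ratio defining $r(p_i)$ is a quotient of affine functions and is therefore monotone. On the interval next to $p_i$, it is nondecreasing away from $p_i$, since its numerator vanishes there. This proves the statement about attainment.

For $p_i>\pi$, take a maximizing $q$ and put $m=g/\Phi(q)$ and $v=mq$. For small $g$, this point lies in $\cP$. Also $q'\to\pi$ as $g\to0$, and $\Phi$ vanishes near $\pi$. Thus $\Gamma(m,v)=g$ and $\delta_{p_i}(m,v)=r(p_i)g$ for small $g$. For $0<p_i<\pi$, use a small untreated group in the same way. We obtain $\Psi(g)=\rho g$ for all sufficiently small $g$, and Theorem~\ref{thm:one} shows that $\rho$ is optimal.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:log}}
\begin{proof}
Here $W(dp)=dp/(1-p)$. Thus $\Phi(q)\ge(q-\pi)^2/2$ for all $q$, and $\Phi(q)\sim(q-\pi)^2/(2(1-\pi))$ as $q\to\pi$. The function $(x-a)/x^2$ is maximized at $x=2a$, so
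\[
r(p)\sim\frac{1-\pi}{2|p-\pi|}\qquad(p\to\pi).
\]
Away from $\pi$, we have $r(p)=O(1-p)$, which is $W$-integrable. On $\cK_g$, \eqref{eq:cells} also gives $\delta_p\le m(q-\pi)\le\sqrt{2g}$. Use this bound for $|p-\pi|\le\sqrt g$, and use \eqref{eq:r} elsewhere. The result is
\[
\Psi(g)\le O(g)+g\int_{|p-\pi|>\sqrt g}r(p)\,W(dp)=\bigl(\tfrac12+o(1)\bigr)g\ln(1/g).
\]

For the reverse inequality, put $H=\ln(1/g)$ and take $p=\pi+a$ with $H\sqrt g\le a\le1/H$. Choose $q=\pi+2a$ and $m=(1-1/H)g/\Phi(q)$, so that $m=O(H^{-2})$. Then $\Phi(q')=O(m^2a^2)=O(g/H^2)$, and $(m,mq)\in\cK_g$ for small $g$. At this point,
\[
\delta_p=ma=(1-o(1))\,\frac{(1-\pi)g}{2a},
\]
uniformly in $a$. A small untreated group gives the same bound at $p=\pi-a$. Integrating over both ranges proves the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:k}}
\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to bound $Q_\infty(\cK)-Q_k(\cK)$ over ROC sets. Let $U$ be uniform on $(0,1)$, and put $\eta=\psi'(U)$ and $\zeta=1-\eta$. Then $\zeta$ is nondecreasing in $U$, and $\max_{\cK}(v-pm)=\E(\eta-p)_+$. Define
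\[
D(\zeta,c)=\int_\zeta^c\frac{s-\zeta}{s}\,ds=c-\zeta-\zeta\ln\frac c\zeta,\qquad D(0,c)=c.
\]

\emph{Upper bound.} Let $c=c(\zeta)\in(0,1]$ be nondecreasing with at most $k+1$ values. As $p$ varies, the rules $I(1-c>p)$ use at most $k$ operating points of $\cK$ besides the defaults. Such a rule loses $|\eta-p|$ relative to $I(\eta>p)$ when $p$ lies between $\eta$ and $1-c$, and it loses nothing otherwise. Integrating against $dp/(1-p)$ gives
\begin{equation}\label{eq:quant}
Q_\infty-Q_k\le\E D(\zeta,c(\zeta)).
\end{equation}

Let $\theta$ be uniform on $[0,1)$. Round $\sqrt\zeta$ to the nearest point $\kappa$ of $(\theta+\mathbb Z)/k$, with ties rounded upward, and set
\[
c=\min\Bigl\{1,\ \kappa^2+\frac1{12k^2}\Bigr\}.
\]
Since $\kappa\in(-\frac1{2k},1+\frac1{2k}]$, it takes at most $k+1$ values. Only the smallest can be negative, and its absolute value is then below the next value. Hence $c$ is nondecreasing. Removing the truncation at $1$ can only increase $D(\zeta,c)$.

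Fix $\zeta$ and put $\sigma=k\sqrt\zeta$. Then $k\kappa$ is uniform on $[\sigma-\frac12,\sigma+\frac12]$, with second moment $\sigma^2+\frac1{12}$. Therefore
\[
k^2\,\E_\theta D(\zeta,c)\le\frac16-\sigma^2h(\sigma),\qquad
h(\sigma)=\int_{\sigma-1/2}^{\sigma+1/2}\ln\Bigl(s^2+\frac1{12}\Bigr)ds-2\ln\sigma,
\]
where $\sigma^2h(\sigma)$ is read as $0$ at $\sigma=0$. We claim that $h\ge0$. With $x=2/\sigma$,
\[
h'(\sigma)=\ln\frac{1+x/2+x^2/12}{1-x/2+x^2/12}-x.
\]
The logarithm vanishes at $x=0$, and its derivative in $x$ is
\[
\frac{1-x^2/12}{1-x^2/12+x^4/144}\le1.
\]
Thus $h'\le0$. Since $h(\sigma)\to0$ as $\sigma\to\infty$, the claim follows. Averaging \eqref{eq:quant} over $\theta$ gives $Q_\infty-Q_k\le1/(6k^2)$.

\emph{Lower bound.} Take the ROC set between the line $v=2m/3$ and the curve $\psi(m)=m-m^3/3$. Then $\pi=2/3$ and $\zeta=U^2$. The $k$ operating points may be taken on the upper boundary, so they correspond to $k$ cuts in $U$. Fix $\tau\in(0,1)$ and an integer $J\ge1$, and add cuts at $\tau,\tau^2,\dots,\tau^J$.

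Let $c$ be the conditional mean of $\zeta$ on the resulting cells. No union of cells has a value of $v-pm$ larger than $\E(1-c-p)_+$, which is attained by $I(1-c>p)$. The calculation that gave \eqref{eq:quant} therefore shows that the loss is at least $\E D(\zeta,c)$.

On a cell $[a,b]\subseteq[\tau^J,1]$, we have $a/b\ge\tau$ and $\sqrt c\in[a,b]$. For $u\in[a,b]$,
\[
D(u^2,c)=\int_u^{\sqrt c}2(s-u)\Bigl(1+\frac us\Bigr)ds\ge(1+\tau)(\sqrt c-u)^2.
\]
The cell thus contributes at least $(1+\tau)(b-a)^3/12$. There are at most $k+J+1$ cells, so convexity gives
\[
Q_\infty-Q_k\ge\frac{(1+\tau)(1-\tau^J)^3}{12(k+J+1)^2}.
\]
Multiply by $k^2$, and let $k\to\infty$, then $J\to\infty$, and then $\tau\to1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:integer}}

The following lemma is used for both counting theorems. Given records $\bx_1,\dots,\bx_n$, with repetitions allowed, a \emph{labeling} is a vector $f=(I(\bx_\alpha^\top\bl\ge T))_{\alpha\le n}$ with $\bl\in\cL$.

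\begin{lemma}\label{lem:parabola}
Let $K,n\ge2$ and $d\ge1$. Suppose that there are integer weights $w_0(\alpha)$ with $|w_0(\alpha)|\le n$, and labelings $f_u$ indexed by $u\in\{0,\dots,K-1\}^d$, such that:
\begin{itemize}
\item[(i)] The $f_u$ are exactly the labelings that maximize $\langle w_0,f\rangle$, and no vector $\bl$ produces two of them.
\item[(ii)] There are records $(i,s)$ for $1\le s\le K-1$, and $(i,j,s)$ for $i<j$ and $1\le s\le2K-2$, with
\[
f_u(i,s)=I(u_i\ge s),\qquad f_u(i,j,s)=I(u_i+u_j\ge s).
\]
\item[(iii)] $\sum_\alpha f_u(\alpha)=A_0+A\sum_iu_i$ for fixed integers $A_0,A\ge0$.
\end{itemize}
Then there is a population on these records in which each $f_u$ is the only optimal labeling on an interval of thresholds. For an absolute constant $C_1$ and all $k<K^d$, it satisfies
\[
V_\infty-V_k\ge(K^d-k)\,K^{-3d}\,n^{-C_1}.
\]
\end{lemma}
\begin{proof}
Give the records $(i,s)$ mass $\nu=1+K^{-i}$, and give all other records mass $\nu=1$. By (ii) and (iii),
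\[
\langle\nu,f_u\rangle=A_0+\mu(u),\qquad\mu(u)=\sum_iM_iu_i,\qquad M_i=A+K^{-i}.
\]
The fractional part of $\mu(u)$ has base-$K$ digits $u_1,\dots,u_d$. Hence the values $\mu(u)$ are separated by at least $\gamma=K^{-d}$. They lie in $[0,2n]$, and so do the $M_i$.

We have the identities
\[
\mu(u)^2=\sum_iM_i^2u_i^2+\sum_{i<j}M_iM_j\bigl[(u_i+u_j)^2-u_i^2-u_j^2\bigr],\qquad
a^2=\sum_{s\ge1}(2s-1)I(a\ge s),
\]
the second for integers $a\ge0$. By (ii), there are therefore weights $w_1$ with $\langle w_1,f_u\rangle=-\mu(u)^2/2$ for all $u$. Since $d,K-1\le n$, they have size $n^{O(1)}$. Put
\[
H=1+\|w_1\|_1+2n(2n+1),\qquad w=Hw_0+w_1,\qquad\kappa=\frac1{2(\|w\|_\infty+2n+2)}.
\]
Then $1/\kappa\le n^{O(1)}$.

Draw a record $\alpha$ with probability $\nu(\alpha)/\|\nu\|_1$, and give it risk $\frac12+\kappa w(\alpha)/\nu(\alpha)\in[0,1]$. For $\tau\in[-1,2n+1]$, the threshold $p=\frac12-\kappa\tau$ lies in $(0,1)$, and
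\[
\E[(y-p)f]=\frac\kappa{\|\nu\|_1}\,\langle w+\tau\nu,f\rangle.
\]
The weights $w_0$ are integers. So, by the choice of $H$, any labeling outside the family $\{f_u\}$ has a value of $\langle w+\tau\nu,f\rangle$ at least $1$ below every member of the family. Within the family,
\[
\langle w+\tau\nu,f_u\rangle=-\tfrac12\bigl(\mu(u)-\tau\bigr)^2+\text{a term independent of }u.
\]
If $|\tau-\mu(u)|\le\gamma/4$, then $f_u$ beats every other labeling by at least $\gamma^2/4$. These intervals of $\tau$ are disjoint, and each corresponds to an interval of thresholds of length $\kappa\gamma/2$.

By (i), any $k$ scorecards miss at least $K^d-k$ of the $f_u$. Since $1/(1-p)\ge1$ and $\|\nu\|_1\le2n$, the loss is at least $(K^d-k)\kappa^2\gamma^3/(16n)$.
\end{proof}

From now on, we identify a binary record with the set $S$ of its nonzero coordinates and write $\bl(S)$ for its score. Each ruler coordinate has a prescribed \emph{nominal weight}. The nominal label of a set of ruler coordinates is positive if its total nominal weight is at least $0$, and negative otherwise.

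\begin{proof}[Proof of the theorem]
Put $L=\lceil\log_2\Lambda\rceil$. The ruler has one coordinate of each nominal weight $\pm2^j$, for $0\le j<L$, and two coordinates of each nominal weight $\pm\Lambda$. The other $d=P-2L-4$ coordinates are free. Include every subset of the ruler as a record, with $w_0=1$ if its nominal label is positive and $w_0=-1$ otherwise.

Suppose that $\bl\in\cL$ and $T$ reproduce all these labels. We may take $T$ to be an integer. We claim that $T=0$ and that the ruler coefficients equal their nominal weights.

Let $a^+$ and $a^-$ be ruler coordinates of nominal weights $a>0$ and $-a$. Let $S_a$ be the set of positive powers-of-two coordinates in the binary expansion of $a-1$. The record $\{a^+,a^-\}$ is positive, and $S_a\cup\{a^-\}$ is negative. By integrality,
\begin{equation}\label{eq:force}
\bl(S_a)+1\le T-\bl(a^-)\le\bl(a^+).
\end{equation}
Induction gives $\bl(a^+)\ge a$ for every positive ruler coordinate. For $a=\Lambda$, the coefficient bound forces equality, so $\bl(S_\Lambda)=\Lambda-1$. If $L\ge1$, then $S_\Lambda$ contains the coordinate of weight $2^{L-1}$, whose coefficient is therefore nominal. Applying \eqref{eq:force} to that coordinate forces all smaller powers to be nominal as well.

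Now \eqref{eq:force} gives $\bl(a^-)=T-a$ for every $a$. Taking $a=\Lambda$ shows that $T\ge0$. The empty record is positive, so $T\le0$. This proves the claim.

The maximizers of $\langle w_0,f\rangle$ thus come exactly from the nominal ruler, $T=0$, and arbitrary free coefficients. Write these coefficients as $u_i-\Lambda$, with $u_i\in\{0,\dots,K-1\}$ and $K=2\Lambda+1$. Every integer in $[-2\Lambda,2\Lambda]$ is the nominal weight of a ruler set. We can therefore add the following records, all with $w_0=0$:
\begin{itemize}
\item $(i,s)$ consists of free coordinate $i$ and a ruler set of nominal weight $\Lambda-s$;
\item $(i,j,s)$ consists of free coordinates $i,j$ and a ruler set of nominal weight $2\Lambda-s$.
\end{itemize}
Conditions (i)--(iii) of Lemma~\ref{lem:parabola} hold, with $A=d$. Each $f_u$ is produced by exactly one vector in $\cL$, which proves the lower bound. The upper bound is $|\cL|$.
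\end{proof}

\subsection*{Proof of Theorem~\ref{thm:real}}

With real coefficients, the ruler can be forced only approximately. The next lemma does this for $L$ binary digits using only $L+O(\sqrt L)$ coordinates.

\begin{lemma}\label{lem:ruler}
Let $b\ge4$ and $L=b^2$. Consider a ruler with the following coordinates and nominal weights:
\begin{align*}
g_j&:\ -2^j\quad(0\le j<L), & c_\beta&:\ -2^{\beta b}\quad(0\le\beta<b),\\
s_\iota&:\ \textstyle\sum_{j<L,\ j\equiv\iota\ (\mathrm{mod}\ 2b)}2^j\quad(0\le\iota<2b), & e_1,\dots,e_8&:\ -1.
\end{align*}
For $0\le s<2^L$, let $O_s$ be the set of coordinates $g_j$ with total nominal weight $-s$. If a real pair $(\bl,T)$ reproduces the nominal labels of all ruler sets, then $\sigma=-2^{1-L}\bl(g_{L-1})$ is positive, and
\[
|\bl(O_s)-T+\sigma s|\le5L\sigma\qquad(0\le s<2^L).
\]
\end{lemma}
\begin{proof}
The empty set is positive and each $\{e_i\}$ is negative, so $\bl(e_i)<T\le0$. Put $\epsilon=\min_i|\bl(e_i)|$, so that $|T|<\epsilon$. If a set $S$ has nominal weight $0$ and contains no $e_i$, then $S$ is positive and each $S\cup\{e_i\}$ is negative. Hence
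\begin{equation}\label{eq:window}
T\le\bl(S)<T+\epsilon.
\end{equation}

Write $a_j=-\bl(g_j)$ and $a'_\beta=-\bl(c_\beta)$. Let $S_j$ consist of $s_{j\bmod2b}$ and all $g_i$ with $i\equiv j\pmod{2b}$. It has nominal weight $0$. If $\beta b\le j\le(\beta+1)b$ and $j<L$, we can replace $g_j$ in $S_j$ by $c_\beta$ and the coordinates $g_i$ with $\beta b\le i<j$. None of these was already present, and the nominal weight is unchanged. By \eqref{eq:window},
\[
\Bigl|a_j-a'_\beta-\sum_{\beta b\le i<j}a_i\Bigr|<\epsilon.
\]
Subtracting the inequalities for $j$ and $j+1$, with $\beta=\lfloor j/b\rfloor$, gives
\begin{equation}\label{eq:double}
|a_{j+1}-2a_j|<2\epsilon\qquad(0\le j<L-1).
\end{equation}

Replacing $g_3$ in $S_3$ by $e_1,\dots,e_8$ also gives a positive set. Together with \eqref{eq:window}, this implies $a_3>7\epsilon$. By \eqref{eq:double}, $a_{j+1}-2\epsilon>2(a_j-2\epsilon)$. Hence $a_{L-1}>5\epsilon\,2^{L-4}$, and $\sigma>\epsilon/2$.

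Finally, applying \eqref{eq:double} downward from $j=L-1$ gives $|a_j-\sigma2^j|\le2\epsilon<4\sigma$. Summing over $O_s$ and using $|T|<2\sigma$ bounds the error by $(4L+2)\sigma\le5L\sigma$.
\end{proof}

\begin{proof}[Proof of the theorem]
Take the ruler of Lemma~\ref{lem:ruler} and $d$ free coordinates. Put
\[
h=32L,\qquad K=\lfloor2^L/(64L)\rfloor\ge2.
\]
A record with \emph{offset} $s$ consists of $O_s$ and one or two free coordinates. We use three kinds of records, and all their offsets are below $2hK\le2^L$.
\begin{itemize}
\item[(1)] Every ruler set is a record, with $w_0=\pm dK$ according to its nominal label.
\item[(2)] For each free coordinate $i$ and each $a\in\{0,\dots,K-1\}$, there is a pair of records containing $i$. One has offset $ha$ and $w_0=1$. The other has offset $ha+1$ and $w_0=-1$.
\item[(3)] The records $(i,s)$ and $(i,j,s)$ contain the indicated free coordinates, have offset $h(s-\frac12)$, and have $w_0=0$.
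\end{itemize}
Let $f_u$ be the labeling produced by the nominal ruler, the free coefficients $hu_i$, and $T=0$. Conditions (ii) and (iii) of Lemma~\ref{lem:parabola} hold, with $A=d+2$.

We verify (i). Each $f_u$ attains the largest possible contribution from the records of type (1), and gains a further $d$ from those of type (2). A labeling that misclassifies a record of type (1) loses at least $dK$ and gains at most $dK$ from type (2). It is therefore not a maximizer.

For any other labeling, Lemma~\ref{lem:ruler} applies. The pair indexed by $(i,a)$ contributes at most $1$, and it contributes $0$ unless
\begin{equation}\label{eq:near}
|\lambda_i/\sigma-ha|\le5L+1.
\end{equation}
For each $i$, at most one $a$ satisfies \eqref{eq:near}. The total contribution from type (2) is thus at most $d$.

If equality holds, then for each $i$ there is a value $a=u_i$ that satisfies \eqref{eq:near} and whose pair is labeled as in $f_u$. Every remaining record of type (2) or (3) has a score of absolute value at least $h/2=16L$ under the nominal coefficients defining $f_u$. Its actual value of $(\bx^\top\bl-T)/\sigma$ differs from that score by at most $2(5L+1)+5L<16L$. Hence the whole labeling equals $f_u$. Moreover, $\sigma$ depends only on $\bl$, so \eqref{eq:near} determines $u$ from $\bl$ alone. This proves (i).

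It remains to choose the parameters. Given $k\ge2$, put
\[
\ell=\log_2(2k),\qquad b=\max\{4,\lceil\ell^{1/4}\rceil\},\qquad d=\lceil\ell/\log_2K\rceil.
\]
Then $\sqrt\ell\le L\le\sqrt\ell+O(\ell^{1/4})$ and $d\le L+O(\log L)$. The number of predictors used is
\[
d+L+3b+8\le2\sqrt\ell+O(\ell^{1/4}),
\]
and any additional predictors are set to zero. The number of records is $n=2^{O(\sqrt\ell)}$, and $2k\le K^d<2kK$. Lemma~\ref{lem:parabola} gives
\[
V_\infty-V_k\ge\tfrac12K^{-2d}n^{-C_1}\ge k^{-2}\,2^{-O(\sqrt{\log_2k})}.
\]

Taking the largest admissible $k$ gives $\log_2k^*(\R^P)\ge P^2/4-O(P^{3/2})$. For $P\ge2$, there are at most $2^{P^2}$ linear threshold functions on $\{0,1\}^P$ \citep{muroga1971}. One scorecard for each of them achieves $V_\infty$, which gives the upper bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Adler et al.(2022)]{adler2022} A.~Adler, J.~Tang and Y.~Polyanskiy. Efficient representation of large-alphabet probability distributions. \emph{IEEE Journal on Selected Areas in Information Theory}, 3, 2022.
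\bibitem[Anscombe(1948)]{anscombe1948} F.~J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. \emph{Biometrika}, 35, 1948.
\bibitem[Arak and Zaitsev(1988)]{arak1988} T.~V. Arak and A.~Yu. Zaitsev. \emph{Uniform Limit Theorems for Sums of Independent Random Variables}. Proceedings of the Steklov Institute of Mathematics, 174, 1988.
\bibitem[Bach et al.(2006)]{bach2006} F.~R. Bach, D.~Heckerman and E.~Horvitz. Considering cost asymmetry in learning classifiers. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem[Bhatt et al.(2021)]{bhatt2021} A.~Bhatt, B.~Nazer, O.~Ordentlich and Y.~Polyanskiy. Information-distilling quantizers. \emph{IEEE Transactions on Information Theory}, 67, 2021.
\bibitem[Carstensen(1983)]{carstensen1983} P.~J. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26, 1983.
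\bibitem[Chi and Birbil(2026)]{chi2026} W.~Chi and \c{S}.~\.{I}. Birbil. Learning an interpretable risk scoring system for maximizing decision net benefit. arXiv:2604.04241, 2026.
\bibitem[G\"artner et al.(2012)]{gartner2012} B.~G\"artner, M.~Jaggi and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{Journal of Computational Geometry}, 3, 2012.
\bibitem[Gorgels et al.(2026)]{gorgels2026} K.~M.~F. Gorgels, L.~Barre\~nada, M.~van Smeden, B.~Van Calster, E.~W. Steyerberg and W.~A.~C. van Amsterdam. Optimizing for the decision not the prediction: an exploration of Smooth Net Benefit as a training objective. arXiv:2609.12752, 2026.
\bibitem[H{\aa}stad(1994)]{hastad1994} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7, 1994.
\bibitem[Kartowsky and Tal(2019)]{kartowsky2019} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law. \emph{IEEE Transactions on Information Theory}, 65, 2019.
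\bibitem[Muroga(1971)]{muroga1971} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem[Panter and Dite(1951)]{panter1951} P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE}, 39, 1951.
\bibitem[Pensia et al.(2024)]{pensia2024} A.~Pensia, V.~Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Transactions on Information Theory}, 70, 2024.
\bibitem[Provost and Fawcett(2001)]{provost2001} F.~Provost and T.~Fawcett. Robust classification for imprecise environments. \emph{Machine Learning}, 42, 2001.
\bibitem[Reid and Williamson(2011)]{reid2011} M.~D. Reid and R.~C. Williamson. Information, divergence and risk for binary experiments. \emph{Journal of Machine Learning Research}, 12, 2011.
\bibitem[Roberts(1962)]{roberts1962} L.~G. Roberts. Picture coding using pseudo-random noise. \emph{IRE Transactions on Information Theory}, 8, 1962.
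\bibitem[Schervish(1989)]{schervish1989} M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17, 1989.
\bibitem[Talluri and Shete(2016)]{talluri2016} R.~Talluri and S.~Shete. Using the weighted area under the net benefit curve for decision curve analysis. \emph{BMC Medical Informatics and Decision Making}, 16:94, 2016.
\bibitem[Ustun and Rudin(2016)]{ustun2016} B.~Ustun and C.~Rudin. Supersparse linear integer models for optimized medical scoring systems. \emph{Machine Learning}, 102, 2016.
\bibitem[Ustun and Rudin(2019)]{ustun2019} B.~Ustun and C.~Rudin. Learning optimized risk scores. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem[Vickers and Elkin(2006)]{vickers2006} A.~J. Vickers and E.~B. Elkin. Decision curve analysis: a novel method for evaluating prediction models. \emph{Medical Decision Making}, 26, 2006.
\end{thebibliography}

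\end{document}
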